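# From Time-Driven to Event-Driven Learning Control: Self-Excitation and the Transition from Square-Root to Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event-driven control here means keeping the input in a zero-order hold and paying a price $c$ for each change. The case $c=0$ is time-driven control. We determine what the hold does to learning. The plants have Gaussian noise, quadratic cost, an unknown linear part, and a bounded network term with known independent features and unknown output weights. Their parameters lie in a known compact set on which the linear part is controllable and its optimal gain has full row rank $m$. Given a coarse prior that keeps the linear part stable, we prove that for every $c>0$ the optimal event-driven policy of any candidate model is persistently exciting. A greedy model-based learner with exact planning then needs no probing signal and does not drift. For almost every plant, its regret over $T$ steps, against the optimum at the same price, is $O(\log T)$. For linear plants, a parameter set of positive measure, and all sufficiently small $c\ge0$, we prove without the coarse prior that the minimax regret has order $\varepsilon^{-1}\log(1+\varepsilon\sqrt T)$, where $\varepsilon=c^{1+m/2}$.

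## I. Introduction

A time-driven learning controller revises its input at every sample, while an event-driven one waits for a significant change. Zhao, Si and Sun [1] proposed the second approach for direct heuristic dynamic programming (dHDP) [2], after observing that continually updated weights drift under noise. They wanted a learner that rarely updates, is not misled by noise, and gives up little performance. Their analysis concerns ultimate boundedness and does not measure how event-driven operation changes the cost of learning.

That cost is usually measured by regret, the accumulated excess over the optimal average cost. In time-driven linear quadratic (LQ) control, the optimal input is a linear function of the state, so closed-loop data cannot separate the two system matrices [3]. Certainty equivalence with probing attains regret of order $\sqrt T$, up to logarithms [4], and this order is necessary [5]. Logarithmic or polylogarithmic rates are known when one system matrix is given [6], [7], under structural identifiability [8], and in degenerate problems [9]. For nonlinear systems, Wang *et al.* [10] obtain regret polylogarithmic in the number of episodes. They assume a smooth policy class, an initial exploring policy, and persistent excitation by the optimal policy.

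Event-driven and periodic control of known stochastic plants were compared in [11]. Quadratic cost with a price per input update was used for deep reinforcement learning in [12], without a regret analysis. Other work on event-triggered learning addresses detection of model errors [13] or practical stability [14]. In system identification, nonlinear or time-varying feedback [15], and holding an input over several samples [16], are known ways to restore identifiability. Safety constraints can supply exploration in a similar way [17]. These results do not determine how much information an *optimal* trigger supplies or what regret is possible.

We show that the hold makes learning cheaper. The assumptions are those summarized in the abstract, and the contributions are as follows.

- Compared with [10], we derive persistent excitation from the structure of the optimal policy, which is discontinuous. Under the coarse prior, this gives $O(\log T)$ regret on a single trajectory for every positive price and almost every plant (Theorem 1).
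- Compared with [1], [14], the same theorem gives convergence to the optimal average cost. The weights change $O(\log T)$ times, and their total movement has finite expectation.
- Compared with [5]–[9], Theorem 2 treats generic linear plants with both matrices unknown and finds the minimax regret jointly in $T$ and small $c$, with no logarithmic gap. It is of order $\sqrt T$ until $T\approx c^{-(m+2)}$ and grows logarithmically afterwards. No stabilizing controller is given to the learner.

Our learners estimate a model and solve its Bellman equation exactly. We make no claim about computational cost or about convergence of the gradient updates in [1]. The lower bound applies to every learner, including model-free ones.

## II. Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+W\phi(x_k,u_k)+w_k=\theta\psi(z_k)+w_k, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z=(x,u)$ and $\psi=(x,u,\phi)$. The $w_k$ are independent $\mathcal N(0,I)$ vectors. The hidden layer $\phi:\mathbb R^{n+m}\to\mathbb R^N$ is known and $\theta=[A\ B\ W]$ is unknown. Linear plants correspond to $N=0$.

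An *event* is a change of input. The stage cost is

$$\ell_k=r(z_k)+c\,\mathbf 1\{u_k\ne u_{k-1}\},\qquad r(z)=x^\top Qx+u^\top Ru, \tag{2}$$

with $Q,R\succ0$, $c\ge0$ and $u_{-1}$ given.

We use Euclidean and Frobenius norms and write $|x|_P^2=x^\top Px$ and $\langle x\rangle=1+|x|$. Let $P$ be the stabilizing Riccati solution for $(A,B,Q,R)$. Put $\Gamma=R+B^\top PB$ and $K=-\Gamma^{-1}B^\top PA$. With $e=u-Kx$,

$$r(z)+|Ax+Bu|_P^2=|x|_P^2+q(z),\qquad q(z)=|e|_\Gamma^2. \tag{3}$$

These matrices are smooth functions of a controllable pair. A subscript indicates the parameter when needed.

**Assumption 1:** The parameter lies in a known compact set $\Theta$ on which $(A,B)$ is controllable and $\operatorname{rank}K=m$. The map $\phi$ is bounded and Lipschitz. For each $u$, the constant $1$, the coordinates of $x$, and the components of $\phi(\cdot,u)$ are linearly independent on every open ball.

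The rank condition holds if $A$ is invertible and $B$ is injective. Thus almost every pair qualifies when $m\le n$. The condition on $\phi$ holds for nodes $\tanh(\tau_i^\top x+\sigma_i^\top u+b_i)$ with $\tau_i\ne0$ and $\tau_i\ne\pm\tau_j$ for $i\ne j$. To see this, restrict to a generic line and compare the complex poles nearest the real axis. In particular, (1) need not be affine in $u$.

Let $J(\theta)$ be the least long-run average expected cost when $\theta$ is known. A *learner* is any causal, possibly randomized, control rule that does not depend on $\theta$. Its regret is

$$\mathcal R_T(\theta)=\mathbb E\sum_{k<T}\ell_k-TJ(\theta).$$

Write $x'=\theta\psi(z)+w$ for the next state and $v$ for the held input. The Bellman equation for the critic $G$ is

$$G(z)+J=r(z)+\mathbb E\,h(x',u),\qquad h(x,v)=\min_u\big[G(x,u)+c\mathbf 1\{u\ne v\}\big]. \tag{4}$$

We use the solution constructed in Lemma 1. Let $M(x)=\min_uG(x,u)$, let $U(x)$ be a measurable minimizer, and put $\gamma=G-M$. Then $h=M+\min(\gamma,c)$, and the optimal policy is

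$$\pi_\theta(x,v)=\begin{cases}v,&\gamma(x,v)\le c,\\ U(x),&\gamma(x,v)>c.\end{cases} \tag{5}$$

For convex $\Theta$, the *greedy learner* starts from any $\theta_0\in\Theta$ and works in epochs of lengths $L_j=2^jL_0$.

1. During epoch $j$, it applies $\pi_{\theta_j}$.
2. It computes the minimum-norm least-squares estimate from that epoch's samples with $|z_k|\le b_0$. It projects this estimate onto $\Theta$ to obtain $\hat\theta$.
3. If $|\hat\theta-\theta_j|\le L_j^{-1/2}$, it keeps its weights. Otherwise $\theta_{j+1}$ is the first point within $L_j^{-1/2}$ of $\hat\theta$ in a fixed dense sequence of $\Theta$.

Only countably many policies are used, so the learner is measurable.

## III. Main Results

Constants $C,\kappa>0$ and $\lambda\in(0,1)$ may change between occurrences. They depend only on $\Theta,\phi,Q,R$ and an upper bound for $c$. Letter subscripts show further dependence, and numbered constants are fixed. The radius $b_0$ is a sufficiently large constant of this kind. Put $\Psi(z)=\psi\psi^\top\mathbf 1\{|z|\le b_0\}$.

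**Assumption 2:** The set $\Theta$ is convex with nonempty interior. There are a norm $|\cdot|_*$ and $\rho<1$ such that $|(A+BK_\vartheta)x|_*\le\rho|x|_*$ for all $\theta,\vartheta\in\Theta$ and all $x$.

This is the coarse prior. It holds when $(A,B)$ ranges over a sufficiently small ball and $W$ over an arbitrarily large one.

**Theorem 1:** Let Assumptions 1 and 2 hold and let $c>0$.

1. For all $\theta,\vartheta\in\Theta$, the plant $\theta$ under the policy $\pi_\vartheta$ has a unique invariant law $\nu$, and $\nu(\Psi)\succeq\kappa_cI$.
2. The greedy learner with $L_0=1$ changes its weights at most $\log_2(T+1)$ times by time $T$. The expected sum of the sizes of all changes from time $k\ge1$ onwards is at most $C_c\langle x_0\rangle/\sqrt k$.
3. This learner has $\mathcal R_T(\theta)\le C_c(\sqrt T+\langle x_0\rangle^2)$ for every $\theta\in\Theta$. For Lebesgue-almost every $\theta\in\Theta$,
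$$\mathcal R_T(\theta)\le C_{c,\theta}\big(\log T+\langle x_0\rangle^2\big)\qquad\text{for all }T\ge1.$$

The proof uses Lemmas 1–5, in which both assumptions are in force. Define the *tube*

$$Z_\vartheta=\{z:|u-K_\vartheta x|^2\le C_0\langle x\rangle\},$$

where $C_0\ge1$ is fixed in Lemma 1. We first record three facts.

**(F1)** If $F$ is measurable and $|F(x)|\le\langle x\rangle^p$, the first two derivatives of $y\mapsto\mathbb EF(y+w)$ are bounded by $C_p\langle y\rangle^p$. This follows by differentiating the Gaussian density.

**(F2)** If $z_k$ lies in a tube, Assumption 2 gives

$$|x_{k+1}|_*\le\tfrac{1+\rho}2|x_k|_*+C\langle w_k\rangle. \tag{6}$$

Hence $\mathbb E_k|x_{k+1}|_*^p\le\lambda|x_k|_*^p+C$ for $1\le p\le4$, where $\mathbb E_k$ conditions on the past.

Suppose this holds before a stopping time $\tau$. Suppose also that, while $x_k$ is in any given ball, the conditional probability of stopping at the next step is bounded below. Then $\mathbb E\sum_{k<\tau}\langle x_k\rangle^2\le C\langle x_0\rangle^2$, with $C$ depending on those lower bounds. Indeed, the drift of $|x|_*^2$ is at most $-\kappa\langle x\rangle^2$ outside a fixed ball, and the expected number of visits to that ball is bounded.

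**(F3)** Given $b$ and $\vartheta,\vartheta'\in\Theta$, there is a unit ball $\mathcal B\subset\{|x|\le C_b\}$ with $(x,v)\notin Z_\vartheta\cup Z_{\vartheta'}$ for all $x\in\mathcal B$ and $|v|\le b$. Center it far out in a direction on which both gains are bounded below. Compactness makes the bounds uniform.

For an arbitrary learner, define the excess costs

$$a_k=G(z_k)+c\mathbf 1\{u_k\ne u_{k-1}\}-h(x_k,u_{k-1})\ge0,\qquad S_t=\sum_{k<t}\mathbb Ea_k .$$

**Lemma 1:** Equation (4) has a solution with $J=J(\theta)\le C$, $0\le h\le C\langle x\rangle^2$, and

$$G=|x|_P^2+q+g,\qquad |g|\le C\langle z\rangle,\qquad\{\gamma\le c\}\subset Z_\theta. \tag{7}$$

The function $G$ is Lipschitz on bounded sets, uniformly in $\theta$ and $c$. Every learner satisfies

$$\mathcal R_T+C\ge\min\{S_{\lceil T/2\rceil},\,T/2\}. \tag{8}$$

*Proof:* *Step 1: Discounting.* For $\alpha$ near $1$, consider the $\alpha$-discounted problem with state $(x,v)$ and with $r$ replaced by $r_\alpha=r+(1-\alpha)|Ax+Bu|_P^2$. Its stage cost is nonnegative, lower semicontinuous and coercive in $u$. Its transitions are weakly continuous. Under these conditions the optimal cost is lower semicontinuous and solves the discounted Bellman equation with a measurable minimizer [18].

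Let $G_\alpha$ be the action-value function and $J_\alpha=(1-\alpha)\inf G_\alpha$. The feedback $u=Kx$ shows that $J_\alpha\le C$ and $G_\alpha\le C_\alpha\langle z\rangle^2$. Put $G=G_\alpha-\inf G_\alpha$ and define $M,\gamma,h$ from it. Then

$$G+J_\alpha=r_\alpha+\alpha\mathbb Eh(x',u),\qquad 0\le M\le h\le M+c. \tag{9}$$

*Step 2: A quadratic bound.* Choose $z^\circ$ with $G(z^\circ)\le1$. By (9), $|z^\circ|\le C$ and $\mathbb EM(\theta\psi(z^\circ)+w)\le C$. Thus $M\le C$ on a subset of the unit ball having half its volume.

Under $u=Kx$, (9) gives $M(x)\le C\langle x\rangle^2+\mathbb EM(x')$. Iterate until that subset is reached and use (F2), which for this feedback does not involve $C_0$. This yields $h\le C\langle x\rangle^2$.

Under the optimal policy, (9) gives $h\ge\kappa|x|^2-C$ and

$$\alpha\mathbb Eh(x',u)\le h-\kappa|x|^2+C\le\lambda h+C.$$

For $\alpha$ near $1$, both this policy and $u=Kx$ therefore satisfy $\mathbb E|x_k|^2\le C(1+\lambda^k|x_0|^2)$.

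*Step 3: A linear remainder.* Let $\eta=h-|x|_P^2$ and $\chi(z)=\mathbb E|x'|_P^2-|Ax+Bu|_P^2$, so that $|\chi|\le C\langle z\rangle$. By (3),

$$g=\alpha\chi-J_\alpha+\alpha\mathbb E\eta(x',u),\qquad \eta(x,v)=\min_u\big[q+g+c\mathbf 1\{u\ne v\}\big]. \tag{10}$$

The term $q+\alpha\chi-J_\alpha$ is always at least $-C\langle x\rangle$. It is at most $C\langle x\rangle$ when $u=Kx$.

Iterate (10) for $\lceil C\log(2+|x|)\rceil$ steps, along the optimal policy for a lower bound and along $u=Kx$ for an upper bound. By Step 2, the terminal term is $O(1)$ and the sum of the $\mathbb E\langle x_k\rangle$ is $O(\langle x\rangle)$. Hence $|\eta|\le C\langle x\rangle$ and $|g|\le C\langle z\rangle$.

If $\gamma(z)\le c$, then $q\le c+g(x,Kx)-g(z)\le C(\langle x\rangle+|e|)$. This fixes $C_0$ and proves (7).

*Step 4: The limit.* By (F1), $G$ is uniformly locally Lipschitz in $x$. For $|u|,|u'|\le b$, put $D(x)=G(x,u')-G(x,u)$. If $\gamma(x',u)>c$, then $h(x',u')\le h(x',u)$. Otherwise $h(x',u')-h(x',u)\le D(x')$. Thus

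$$D(x)\le C_b\langle x\rangle^2|u-u'|+\alpha\mathbb E\big[\mathbf 1\{\gamma(x',u)\le c\}D(x')\big].$$

Iterate with the input fixed at $u$ until the first event. Facts (F2) and (F3) give $D(x)\le C_b\langle x\rangle^2|u-u'|$, and $u,u'$ can be exchanged.

By the Arzelà–Ascoli theorem, $G$ and $J_\alpha$ converge along a sequence $\alpha\to1$. All minimizers lie in $Z_\theta$, so $M$ and $h$ converge too. Dominated convergence gives (4), (7), and (10) with $\alpha=1$.

*Step 5: Optimality.* For now, measure regret against the constant $J$ in (4). We may assume it is finite. Summing (4) gives

$$\mathcal R_t=S_t+h(x_0,u_{-1})-\mathbb Eh(x_t,u_{t-1}).$$

Let $t<T$ be the last index with $\mathbb E\ell_t\le J+1$. If there is none, $\mathcal R_T\ge T$. Otherwise $\mathbb Eh(x_t,u_{t-1})\le C$, so $\mathcal R_T\ge S_t+(T-t)-C$. This proves (8) and shows that no policy has average cost below $J$. Policy (5) has $a_k=0$, so $J=J(\theta)$. ∎

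Call a randomized rule $(x,v)\mapsto u$ *regular* if, for some union $Z$ of two tubes, it always gives $(x,u)\in Z$, and the law of $u$ is the same for all $v$ with $(x,v)\notin Z$. By (7), every $\pi_\vartheta$ is regular.

**Lemma 2:** Under a regular rule on any plant in $\Theta$, the kernel $\mathcal P$ of $z_k$ has a unique invariant law $\nu$. Moreover $\nu(\langle z\rangle^4)\le C$ and

$$|\mathcal P^kF(z)-\nu(F)|\le C\lambda^k\langle z\rangle^p\qquad\text{if }|F|\le\langle z\rangle^p,\ 1\le p\le4. \tag{11}$$

*Proof:* We use Harris' theorem in the form of [19]. Suppose $\mathcal PV\le\lambda V+C$, and suppose the transition laws from $\{V\le b\}$, for some $b>2C/(1-\lambda)$, have a common component of mass $\kappa$. Then there is a unique invariant law, and convergence to it is geometric in the $(1+V)$-weighted norm. The constants depend only on these numbers.

On $Z$, take $V=|x|_*^p$. The drift condition is (F2). From a sublevel set, the next state has density at least $\kappa$ on the ball of (F3). There the next input does not depend on the held one, which gives the common component. Finally, $\langle z\rangle\le C\langle x\rangle$ on $Z$, and the chain enters $Z$ in one step. ∎

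**Lemma 3:** If $c>0$, then $\nu(\Psi)\succeq\kappa_cI$ under every $\pi_\vartheta$ on every plant in $\Theta$.

*Proof:* Fix a constant $b$ with $\nu(|z|\le b)\ge1/2$, and let $|z_0|\le b$. Take a unit vector $\xi=(\xi_x,\xi_u,\xi_\phi)$ and write $\xi_u=|\xi_u|\zeta$ with $|\zeta|=1$. Let $\mathcal B$ be the unit ball centered at $tK_\vartheta^+\zeta$, where $K_\vartheta^+$ is the pseudoinverse and $t$ is a large constant.

For $x\in\mathcal B$ we have $(x,u_0)\notin Z_\vartheta$, so an event occurs there. By (7), the new input is $U=U_\vartheta(x)=t\zeta+O(\sqrt t)$. Hence $\xi_u^\top U\ge|\xi_u|$.

Now $\gamma_\vartheta(x,U)=0$, and $\gamma_\vartheta$ is uniformly locally Lipschitz. So $U$ is held at every next state $y$ with $|y-x|\le\kappa c$. All these points lie in a fixed bounded set, on which both transition densities are bounded below. Therefore

$$\xi^\top\mathcal P^2\Psi(z_0)\xi\ge\kappa\int_{\mathcal B}\int_{|y-x|\le\kappa c}\big(\xi_u^\top U+\xi_x^\top y+\xi_\phi^\top\phi(y,U)\big)^2\,dy\,dx.$$

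The Gram matrix of $(1,y,\phi(y,U))$ on the inner ball is positive definite by Assumption 1. It is continuous in $(x,U)$, hence uniformly positive on bounded sets. The coefficient vector has norm at least $1$, so the right side is at least $\kappa_c$. Now use $\nu(\Psi)=\nu(\mathcal P^2\Psi)$. ∎

Let $J(\theta,\vartheta)$ be the average cost of $\pi_\vartheta$ on the plant $\theta$, and write $\Delta=\theta-\vartheta$.

**Lemma 4:** Always $J(\theta,\vartheta)-J(\theta)\le C|\Delta|$. For almost every $\theta$, this difference is at most $C_{c,\theta}|\Delta|^2$ for all $\vartheta\in\Theta$.

*Proof:* Let $(\mathcal P,\nu)$ and $(\mathcal P',\nu')$ describe $\pi_\vartheta$ on the plants $\theta$ and $\vartheta$. Put $H_\theta(z)=\mathbb Eh_\vartheta(\theta\psi(z)+w,u)$. Under $\pi_\vartheta$,

$$h_\vartheta(x_k,u_{k-1})=\ell_k-J(\vartheta)+H_\vartheta(z_k).$$

Taking stationary means gives $J(\theta,\vartheta)=J(\vartheta)+\nu(H_\theta-H_\vartheta)$.

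By (F1), $H_\theta-H_\vartheta=D\cdot\Delta+O(|\Delta|^2\langle z\rangle^4)$, where $|D|\le C\langle z\rangle^3$ and $D$ does not depend on $\theta$. By (11), $\tilde D=\sum_{k\ge0}(\mathcal P'^kD-\nu'(D))$ is $O(\langle z\rangle^3)$. Another use of (F1) gives

$$\nu(D)-\nu'(D)=\nu(\mathcal P\tilde D-\mathcal P'\tilde D)=O(|\Delta|).$$

Thus, with the bounded matrix $p_\vartheta=\nu'(D)$,

$$J(\theta)\le J(\theta,\vartheta)\le J(\vartheta)+p_\vartheta\cdot\Delta+C|\Delta|^2. \tag{12}$$

It follows that $J$ is Lipschitz, which gives the first claim, and that $J(\theta)-C|\theta|^2$ is concave.

By Alexandrov's theorem [20], a concave function has a second-order Taylor expansion at almost every point. Let $\theta$ be such an interior point and let $\vartheta$ be close to it. Add the upper bound in (12) to the bound that (12) gives for $J(2\vartheta-\theta)$:

$$J(\theta,\vartheta)-J(\theta)\le2J(\vartheta)-J(\theta)-J(2\vartheta-\theta)+C|\Delta|^2\le C_{c,\theta}|\Delta|^2.$$

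For other $\vartheta$, enlarge the constant. ∎

**Lemma 5:** Run a regular rule with $\nu(\Psi)\succeq\sigma I$, $0<\sigma\le1$, for $L$ steps from $x_0$. Steps 2 and 3 of the greedy learner then produce weights $\theta^+$ with

$$\mathbb E|\theta^+-\theta|^2\le C\Big(\frac1{\sigma L}+\frac{\langle x_0\rangle}{(\sigma L)^2}\Big). \tag{13}$$

*Proof:* Put $\Sigma=\nu(\Psi)$ and $X_k=\Sigma^{-1/2}\Psi(z_k)\Sigma^{-1/2}$. Then $|X_k|=\operatorname{tr}X_k\le C/\sigma$, and the stationary mean of $X_k$ is $I$. By (11), $\mathbb E|X_k|\le C(1+\lambda^k\langle x_0\rangle/\sigma)$. Since $X_k=0$ when $|z_k|>b_0$, the same bound holds for $\mathbb E[|X_k-I|\langle z_k\rangle]$.

For $l\ge k$, (11) also gives $|\mathbb E_kX_l-I|\le C\sigma^{-1}\lambda^{l-k}\langle z_k\rangle$. Consequently

$$\mathbb E\Big|\sum_{k<L}(X_k-I)\Big|^2\le C\big(L/\sigma+\langle x_0\rangle/\sigma^2\big).$$

By Chebyshev's inequality, $\sum X_k\succeq LI/2$ except with probability bounded by the right side of (13). On this good event the least-squares error is at most $2|\Xi|/(L\sqrt\sigma)$, where

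$$\Xi=\sum_{k<L}w_k\psi(z_k)^\top\Sigma^{-1/2}\mathbf 1\{|z_k|\le b_0\},\qquad \mathbb E|\Xi|^2=n\sum_{k<L}\mathbb E|X_k|\le C(L+\langle x_0\rangle/\sigma).$$

Projection does not increase the error and keeps it bounded on the bad event. Step 3 adds at most $L^{-1/2}$. ∎

*Proof of Theorem 1:* Part 1 is Lemmas 2 and 3. The learner stays in tubes, so $\mathbb E\langle x_k\rangle^2\le C(1+\lambda^k|x_0|^2)$. If epoch $j$ starts at time $t_j$, Lemmas 3 and 5 give

$$\mathbb E|\theta_{j+1}-\theta|^2\le C_c2^{-j}\,\mathbb E\langle x_{t_j}\rangle.$$

Summing square roots proves part 2. By (11),

$$\mathcal R_T\le\sum_{j:\,t_j<T}\Big(L_j\,\mathbb E[J(\theta,\theta_j)-J(\theta)]+C\,\mathbb E\langle x_{t_j}\rangle^2\Big). \tag{14}$$

The two bounds of Lemma 4 now give part 3. ∎

**Remark 1:** Assumption 2 plays the role of the admissible initial policy common in adaptive dynamic programming. The next lemma removes it when $T$ is known and test inputs are allowed. In particular, for $c>0$ and $x_0=0$, Assumption 1 alone permits $O(\log T)$ regret for almost every plant.

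**Lemma 6:** Under Assumption 1, $\Theta$ is covered by finitely many sets $\Theta_i$ satisfying both assumptions, with the following property. Let $T\ge2$. Suppose each $\Theta_i$ has a learner that always stays in its tubes and has regret at most $f(\theta)+C_\theta\langle x_0\rangle^2$ on $\Theta_i$, from every initial condition. Then some learner has regret at most $f(\theta)+C(1+C_\theta)\log T$ on $\Theta$ from $x_0=0$.

*Proof:* Controllability and the rank condition are open. Cover $\Theta$ by the interiors of finitely many products of a small ball in $(A,B)$ and a large ball in $W$. By compactness, an estimate of $(A,B)$ within a fixed tolerance selects a set containing $\theta$.

A *test of amplitude $Y$* applies $Y$ times a fixed finite input sequence that is persistently exciting of order $n+1$. It regresses $x_{k+1}$ on $z_k$ and selects a set. For a controllable noise-free linear plant, such an input makes the $z_k$ span $\mathbb R^{n+m}$ [21]. From the zero state, the least singular value of these data is at least $\kappa Y$ by compactness.

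If the test starts at $x$ and $\langle w_k\rangle\le\omega$ throughout, the actual data differ from this response by at most $C(|x|+\omega)$. So the selection is correct whenever $Y\ge C_1(|x|+\omega)$.

Define a *fallback* that repeats the following round. From state $x$, it runs a test with $Y=2C_1\langle x\rangle$. It then applies the gain of the selected center for a large fixed number of steps. Let $\omega$ be the largest $\langle w_k\rangle$ in the round.

If $\omega\le\langle x\rangle$, the test succeeds and the final state has norm at most $|x|/2+C\omega$. Otherwise its norm is at most $C(\langle x\rangle+\omega)\le C\omega$. The fallback therefore bounds all signals by a constant times the sum of its initial state norm and the largest $\langle w_k\rangle$.

Let $\omega_T=\max_{k<T}\langle w_k\rangle$. Choose $Y_0=C\sqrt{\log T}$ with $\mathbb P(\omega_T>Y_0)\le T^{-4}$. Run a test of amplitude $C_1Y_0$, and then the selected learner. Switch permanently to the fallback if $|x_k|$ exceeds a sufficiently large multiple of $Y_0$.

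In all cases $|z_k|\le C(Y_0+\omega_T)$. By the Cauchy–Schwarz inequality, the event $\omega_T>Y_0$ contributes $O(1)$ expected cost.

On its complement, the test succeeds, costs $O(\log T)$, and ends with $\langle x\rangle^2\le C\log T$. By (6), the fallback is then never used. Since costs are nonnegative, the remaining cost is at most that of $T$ steps of the selected learner. Condition on the test and apply that learner's bound. ∎

We now determine the regret for linear plants. Put

$$\varepsilon=c^{1+m/2},\qquad\Lambda_c(T)=\frac{\log(1+\varepsilon\sqrt T)}{\varepsilon},\qquad\Lambda_0(T)=\sqrt T.$$

**Theorem 2:** Let $N=0$ and $x_0=0$. Let $\Theta$ satisfy Assumption 1 and have positive Lebesgue measure. There are $c_0,\kappa,C>0$, depending only on $\Theta,Q,R$, such that the following hold for all $c\in[0,c_0]$.

1. For every $T\ge2$, with the infimum over learners that may know $T$,
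$$\kappa\Lambda_c(T)-C\le\inf\,\sup_{\theta\in\Theta}\mathcal R_T(\theta)\le C\Lambda_c(T).$$
2. Every learner has $\limsup_{T\to\infty}\mathcal R_T(\theta)/\Lambda_c(T)\ge\kappa$ for almost every $\theta\in\Theta$.
3. If $c>0$ and Assumption 2 also holds, the greedy learner with $L_0=1$ has $\mathcal R_T(\theta)\le C\varepsilon^{-1}\log T$ for every $\theta\in\Theta$ and $T\ge2$. It thus attains the minimax order for $T\ge\varepsilon^{-4}$ without probing.

In Lemmas 7 and 8, $N=0$, both assumptions hold, and $c_0\le1$ is sufficiently small. Put $\mu(x)=\min_u(q+g)$, so that $\gamma=q+g-\mu$ and $\eta=\mu+\min(\gamma,c)$.

For fixed $u$, call $\{x:q(x,u)\le3c\}$ a *slab*. Since $\operatorname{rank}K=m$, a slab meets any ball of radius $j\ge1$ in volume at most $Cj^nc^{m/2}$. Summing over the shells $j-1\le|w|<j$ gives

$$\mathbb E\big[\langle w\rangle^2\mathbf 1\{y+w\in\mathcal S\}\big]\le Cc^{m/2} \tag{15}$$

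for every $y$ and every union $\mathcal S$ of two slabs, which may belong to different parameters and inputs.

**Lemma 7:** Let $0<c\le c_0$.

(a) The functions $g$ and $\mu$ are $\delta$-Lipschitz, where $\delta=Cc^{(m+1)/2}$. The function $\eta$ is $C\sqrt c$-Lipschitz, and

$$|U(x)-Kx|\le C\delta,\qquad|\gamma-q|\le q/4+c/8. \tag{16}$$

(b) For all $y,u$, all $t>0$, and $\mathcal S$ as in (15),

$$\mathbb E\big[\langle w\rangle^2\mathbf 1\{y+w\in\mathcal S,\ |\gamma(y+w,u)-c|\le t\langle w\rangle^2\}\big]\le Cc^{m/2-1}t. \tag{17}$$

(c) If $|\Delta|\le\sqrt c$, then, with $e$ computed from either parameter,

$$|\gamma_\theta(z)-\gamma_\vartheta(z)|\le C|\Delta|(\sqrt c+|e|)\langle z\rangle^2. \tag{18}$$

(d) The function $g$ is differentiable in $u$, and for all $\theta,\vartheta\in\Theta$,

$$|\nabla_ug_\theta(x,u)-\nabla_ug_\vartheta(x,u')|\le C\sqrt c\,\big(|u-u'|+|\Delta|\langle(x,u)\rangle^2\big). \tag{19}$$

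*Proof:* (a) Here $\chi=\operatorname{tr}P$ is constant. For $\alpha<1$, iterating (10) indefinitely along the two policies in Lemma 1 shows that $g$ is bounded. It is thus the fixed point of the sup-norm contraction

$$g\mapsto\text{const}+\alpha\mathbb E\mu(x')-\alpha\mathbb E(c-\gamma(x',u))_+. \tag{20}$$

Put $\delta_0=c^{(m+1)/2}$. Consider the closed class of bounded functions $g$ such that:

- $x\mapsto g(x,Kx+e)$ is $C_2\delta_0$-Lipschitz in $|\cdot|_*$ for each $e$;
- $g$ is $C_3\delta_0$-Lipschitz.

For such $g$, the function $\mu$ is $C_2\delta_0$-Lipschitz in $|\cdot|_*$. Let $\delta=C(C_2+C_3)\delta_0$. Minimizers satisfy $|e|\le C\delta$, and $|g-\mu|\le\delta|e|+C\delta^2$. Since $\delta/\sqrt c\to0$, this gives (16) for small $c$.

Hence $(c-\gamma)_+$ is supported where $q\le3c$. It is $C\sqrt c$-Lipschitz, with $C$ independent of $C_2,C_3$ once $\delta\le\sqrt c$. By (15), the last term of (20) is $C\delta_0$-Lipschitz.

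Because $x'=(A+BK)x+Be+w$, the image under (20) satisfies the two conditions with constants $\rho C_2+C$ and $C(C_2+1)$. Choose $C_2$, then $C_3$, then $c_0$. The class is invariant, so it contains the fixed point. The Lipschitz bounds and their consequences persist as $\alpha\to1$.

(b) Let $t\le c/2$. By (16), $|\gamma-c|\le t$ implies $c/4\le q\le3c$. Fix the component of $x$ in $\ker K$, and use polar coordinates for $\Gamma^{1/2}(u-Kx)$. In this range of $q$, the function $\gamma$ increases along each ray at rate at least $\sqrt c-C\delta\ge\sqrt c/2$.

Thus $\{|\gamma-c|\le t\}$ meets any ball of radius $j$ in volume at most $Cj^nc^{m/2-1}t$. For $t>c/2$, the set $\mathcal S$ itself obeys this bound. Apply the bound on the shell $j-1\le|w|<j$ with $t(1+j)^2$ in place of $t$, and sum.

(c) Smoothness of $K$ and $\Gamma$ gives

$$|q_\theta-q_\vartheta|\le C|\Delta|(\sqrt c+|e|)\langle z\rangle^2. \tag{21}$$

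Put $f=g_\theta-g_\vartheta$ and $D=q_\theta-q_\vartheta+f$. By (10),

$$D(x,\pi_\theta(x,v))\le(\eta_\theta-\eta_\vartheta)(x,v)\le D(x,\pi_\vartheta(x,v)).$$

The middle term is therefore the mean of $D$ under a state-dependent mixture of the two policies. Outside both tubes, all three terms depend only on $x$, so the mixture can be chosen regular.

Let $(\mathcal P,\nu)$ describe this mixture on the plant $\theta$. Subtracting the two versions of (10) gives $f-\mathcal Pf=\text{const}+F$, where

$$F=\mathcal P(q_\theta-q_\vartheta)+\mathbb E\big[\eta_\vartheta(\theta z+w,u)-\eta_\vartheta(\vartheta z+w,u)\big].$$

Every input of the mixture has $|e|\le C\sqrt c$ for one of the two parameters. So (a) and (21) give $|F|\le C\sqrt c|\Delta|\langle z\rangle^2$. By (11),

$$|f-\nu(f)|=\Big|\sum_{k\ge0}(\mathcal P^kF-\nu(F))\Big|\le C\sqrt c|\Delta|\langle z\rangle^2.$$

Like $\eta_\theta-\eta_\vartheta$, the difference $\mu_\theta-\mu_\vartheta$ lies between values of $D$ at such inputs. Hence

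$$|\eta_\theta-\eta_\vartheta-\nu(f)|+|\mu_\theta-\mu_\vartheta-\nu(f)|\le C\sqrt c|\Delta|\langle x\rangle^2. \tag{22}$$

Now (18) follows from $\gamma_\theta-\gamma_\vartheta=D-(\mu_\theta-\mu_\vartheta)$.

(d) By the theorems of Rademacher and Fubini, for almost every $u$ the derivative $\nabla_ug(x',u)$ exists for almost every $x'$. By (b), the level set $\gamma(\cdot,u)=c$ is null. For such $u$ and every $x$, dominated convergence gives

$$\nabla_ug(x,u)=B^\top\mathbb E[w\,\eta(y+w,u)]+\mathbb E\,\Phi(y+w), \tag{23}$$

where $y=\theta z$ and

$$\Phi(x')=\mathbf 1\{\gamma(x',u)\le c\}\big(2\Gamma(u-Kx')+\nabla_ug(x',u)\big).$$

The function $\Phi$ is supported on a slab and bounded by $C\sqrt c$.

Take two distinct such pairs $(\theta,u)$ and $(\vartheta,u')$ with $|\Delta|,|u-u'|\le\sqrt c$. Denote the objects of the second pair by $\tilde y,\tilde\Phi$. Put $d(x)=|u-u'|+|\Delta|\langle(x,u)\rangle^2$. Then $|y-\tilde y|\le Cd(x)$ and $d(y+w)\le Cd(x)\langle w\rangle^2$. Let $\beta$ be the supremum over $x$ of the left side of (19) divided by $d(x)$. It is finite by (a).

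By (a), (22) and $\mathbb Ew=0$, the first terms of (23) for the two pairs differ by at most $C\sqrt c\,d(x)$. Differentiating the Gaussian density and using (15) gives the same bound for $\mathbb E\tilde\Phi(y+w)-\mathbb E\tilde\Phi(\tilde y+w)$. It remains to bound $\mathbb E|\Phi-\tilde\Phi|(x')$ at $x'=y+w$.

*Case 1: Both indicators equal one.* The difference is at most $(C+\beta)d(x')$. By (15), this case contributes at most $Cc^{m/2}(1+\beta)d(x)$.

*Case 2: Exactly one indicator equals one.* Then $x'$ lies in one of the two slabs. By (a) and (18),

$$|\gamma_\theta(x',u)-c|\le|\gamma_\theta(x',u)-\gamma_\vartheta(x',u')|\le C\sqrt c\,d(x)\langle w\rangle^2.$$

The integrand is at most $C\sqrt c$. By (17), this case contributes at most $Cc^{m/2}d(x)$.

Thus $\beta\le C\sqrt c+Cc^{m/2}\beta$, so $\beta\le C\sqrt c$. Taking $\vartheta=\theta$ shows that $g(x,\cdot)$ has a Lipschitz gradient everywhere. The estimate extends to all $u,u'$ by continuity. Subdividing segments, first in the parameter and then in the input, removes the size restrictions. ∎

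**Lemma 8:** For $0\le c\le c_0$ and all $\theta,\vartheta\in\Theta$,

$$\kappa|u-U_\theta(x)|^2\le\gamma_\theta(x,u)\le C|u-U_\theta(x)|^2, \tag{24}$$

$$|U_\theta(x)-U_\vartheta(x)-(K_\theta-K_\vartheta)x|\le C\sqrt c\,|\Delta|\langle x\rangle^2, \tag{25}$$

$$J(\theta,\vartheta)-J(\theta)\le C|\Delta|^2,\qquad\nu(\Psi)\succeq\kappa\varepsilon I, \tag{26}$$

where $\nu$ belongs to $\pi_\vartheta$ on the plant $\theta$. Moreover, every learner satisfies

$$\mathbb E|e_k|^2\le C\big(\mathbb Ea_k+\varepsilon+\mathbf 1\{k=0\}\big). \tag{27}$$

*Proof:* For $c=0$ we have $\gamma=q$ and $U=Kx$, and all claims are immediate. Let $c>0$.

By (19), $q+g$ is uniformly strongly convex and smooth in $u$. This gives (24). Subtracting the equations $2\Gamma(U-Kx)+\nabla_ug(x,U)=0$ for the two parameters, and using (19), gives (25).

The cost difference in (26) is the stationary mean of $a_k$ under $\pi_\vartheta$. If $|\Delta|>\sqrt c$, then (16) gives $a_k\le\gamma_\theta(z_k)+c\le C|\Delta|^2\langle x_k\rangle^2$. Otherwise use

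$$a_k\le\gamma_\theta(x_k,U_\vartheta(x_k))+|\gamma_\theta(x_k,u_{k-1})-c|\,\mathbf 1\{\text{the two triggers disagree}\}.$$

The first term is at most $C|\Delta|^2\langle x_k\rangle^4$ by (24) and (25). When the triggers disagree, $x_k$ lies in one of two slabs. Then (18) gives $|\gamma_\theta-c|\le t\langle w_{k-1}\rangle^2$ with $t=C\sqrt c|\Delta|\langle z_{k-1}\rangle^2$. By (17), the second term has conditional mean at most

$$Cc^{m/2-1}t^2\le C|\Delta|^2\langle z_{k-1}\rangle^4.$$

Lemma 2 now gives the cost bound.

For the excitation bound, let $|z_0|\le b$ with $\nu(|z|\le b)\ge1/2$. Write $\xi^\top z=\xi_1^\top x+\xi_2^\top(u-K_\vartheta x)$. On the ball of (F3) an event occurs, so (16) gives

$$\xi^\top\mathcal P\Psi(z_0)\xi\ge\kappa|\xi_1|^2-C\delta^2|\xi_2|^2.$$

Next consider the states with $q_\vartheta(x,u_0)\le c/2$ whose component in $\ker K_\vartheta$ has norm at most $1$. By (16), the input is held on this bounded set. Integrating over it gives

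$$\xi^\top\mathcal P\Psi(z_0)\xi\ge\kappa\varepsilon|\xi_2|^2-Cc^{m/2}|\xi_1|^2.$$

Add the two inequalities and use $\delta^2=C\varepsilon c^{m/2}$. For small $c_0$ this completes (26).

Finally, if a learner changes its input, then $a_k\ge\gamma(z_k)$. So $q(z_k)\le C(a_k+\delta^2)$ by (16) and (24). If it holds the input, then $a_k=(\gamma(z_k)-c)_+$, and (16) gives

$$q(z_k)\le Ca_k+3c\,\mathbf 1\{q(x_k,u_{k-1})\le3c\}.$$

Taking expectations, and using (15) for $k\ge1$, proves (27). ∎

*Proof of Theorem 2:* *Upper bounds.* First let Assumption 2 hold. By (13), (26) and boundedness of $\Theta$, the loss term in (14) for epoch $j+1$ is at most

$$C\min\Big\{L_j,\ \frac1\varepsilon+\frac{\mathbb E\langle x_{t_j}\rangle}{\varepsilon^2L_j}\Big\}. \tag{28}$$

For $x_0=0$ this is at most $C/\varepsilon$, which proves part 3.

For part 1, allow any $x_0$ and put $n_0=\lceil\min(\varepsilon^{-1},\sqrt T)\rceil$. For $n_0$ steps, apply a fixed gain $K_\vartheta$ plus independent inputs uniform on the unit ball. This rule is regular and has $\nu(\Psi)\succeq\kappa I$. Use the resulting estimate to start the greedy learner with $L_0=n_0^2$.

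By (13) and (26), this initial phase and the first epoch contribute at most $C(n_0+\langle x_0\rangle^2)$. If $\varepsilon\sqrt T\le1$, there is no further epoch. Otherwise there are at most $\log_2(1+\varepsilon^2T)$ further epochs, and (28) applies with $\varepsilon^2L_j\ge1$. In both cases,

$$\mathcal R_T\le C\big(\Lambda_c(T)+\langle x_0\rangle^2\big).$$

Since $\Lambda_c(T)\ge\frac12\log T$, Lemma 6 removes Assumption 2. We take $c_0$ small enough for every set in the finite cover.

*Lower bounds.* We prove that every learner and every measurable $\Theta'\subset\Theta$ of positive measure satisfy

$$\sup_{\Theta'}\mathcal R_T\ge\kappa\Lambda_c(T)-C_{\Theta'}, \tag{29}$$

with $\kappa$ independent of $\Theta'$. We may assume that $\Theta'$ lies in one $\Theta_i$ and that the supremum is finite.

*Step 1: A nearby plant.* Following [3], [5], perturb $\theta$ without changing $A+BK$:

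$$\theta^s=[\,A-sBK\quad(1+s)B\,],\qquad(\theta^s-\theta)z=sBe.$$

The gain $K$ has cost matrix $P$ on every $\theta^s$. So $P_{\theta^s}\preceq P$ for small $s$ of both signs, and the derivative of $P_{\theta^s}$ vanishes at $0$. Differentiating $RK+B^\top P(A+BK)=0$ then gives

$$K_{\theta^s}=K+s\Gamma^{-1}RK+O(s^2). \tag{30}$$

The map $\theta\mapsto\theta^s$ tends to the identity in $C^1$. Hence, for $0<s\le s_0(\Theta')$, it is injective with Jacobian at least $1/2$, and it maps at least half of $\Theta'$, by measure, into $\Theta'$. The last claim follows by approximating $\mathbf 1_{\Theta'}$ in $L^1$ by continuous functions. We take $s_0$ small enough for Step 3.

Let $\bar S=\max\{1,s_0^{-2},\sup_{\Theta'}\mathcal R_T+C\}$, with $C$ from (8), and let $T'=\lceil T/2\rceil$. It suffices to show that $\bar S\ge\kappa\Lambda_c(T)$. This is clear if $\bar S\ge T/2$. Otherwise (8) gives $S_{T'}\le\bar S$ throughout $\Theta'$.

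*Step 2: The two plants are hard to distinguish.* For $k<T'$, the Kullback–Leibler divergence between the laws of $(z_0,\dots,z_k)$ under $\theta$ and $\theta^s$ is

$$\frac{s^2}2\sum_{j<k}\mathbb E_\theta|Be_j|^2\le Cs^2(\bar S+\varepsilon k),$$

by (27). Put $s_k^2=\kappa_1/(\bar S+\varepsilon k)$ with $\kappa_1\le1$, so that $s_k\le s_0$. By Pinsker's inequality, the total variation distance at $s=s_k$ is at most $C\sqrt{\kappa_1}$.

*Step 3: The two plants require different inputs.* Combine (27) with $x_{j+1}=(A+BK)x_j+Be_j+w_j$. This gives

$$\mathbb E_\theta|z_{k-1}|^2\le C_4+\beta_k(\theta),\qquad\beta_k=C\sum_{j<k}\lambda^{k-1-j}\mathbb E_\theta a_j,$$

where $C_4\ge1$ and $\sum_{k<T'}\beta_k\le C\bar S$. Put $b^2=2C_4$. For $\theta,\theta^s\in\Theta'$, let $\mathcal B$ be the corresponding ball of (F3). The event

$$E_k=\{|z_{k-1}|\le b,\ x_k\in\mathcal B\}$$

has $\mathbb P_\theta(E_k)\ge\kappa_2(1/2-\beta_k)$ for a constant $\kappa_2>0$.

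Taking $v=0$ in (F3) shows that $|Kx|\ge1$ on $\mathcal B$. For small $c_0$ and $s_0$, (25) and (30) therefore give $|U_\theta-U_{\theta^s}|\ge\kappa s$ on $\mathcal B$.

On $E_k$, the pair $(x_k,u_{k-1})$ is outside both tubes. By (16), $\gamma(x_k,u_{k-1})\ge2c$ for both plants. Whether the learner holds or changes its input, it follows that $a_k\ge\gamma(z_k)/2$ for both. By (24),

$$a_k^\theta+a_k^{\theta^s}\ge\kappa s^2\quad\text{on }E_k,$$

where the superscript names the plant whose critic defines $a_k$.

Choose $\kappa_1$ so that the distance in Step 2 is at most $\kappa_2/4$. Integrating against the common part of the two laws gives, for $s=s_k$,

$$\mathbb E_\theta a_k^\theta+\mathbb E_{\theta^s}a_k^{\theta^s}\ge\kappa s_k^2\big(1/4-\beta_k(\theta)\big). \tag{31}$$

*Step 4: Summation.* Integrate (31) over the $\theta\in\Theta'$ with $\theta^{s_k}\in\Theta'$. The integrands are measurable by (18). Change variables in the second term, sum over $1\le k<T'$, and divide by the measure of $\Theta'$.

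The left side is at most $3\bar S$. The terms with $\beta_k$ contribute at most $C$, because $s_k^2\le1/\bar S$. Since $\bar S\ge1$, we can absorb this constant and add the term $k=0$:

$$\bar S\ge\kappa\sum_{0\le k<T'}\frac1{\bar S+\varepsilon k}\ge\frac\kappa\varepsilon\log\Big(1+\frac{\varepsilon T}{2\bar S}\Big).$$

For $\varepsilon=0$, the last expression means its limit. If $\bar S\le\sqrt T$, it is at least $\kappa\Lambda_c(T)/2$. If $\bar S>\sqrt T$, then already $\bar S\ge\Lambda_c(T)$. This proves (29) and completes part 1.

For part 2, take $\kappa$ from (29) and suppose that $\limsup\mathcal R_T/\Lambda_c(T)<\kappa/2$ on a set of positive measure. Then, for some $T_0$, the set on which $\mathcal R_T\le\kappa\Lambda_c(T)/2$ for all $T\ge T_0$ has positive measure. This contradicts (29), since $\Lambda_c(T)\to\infty$. ∎

**Remark 2:** The exponent $1+m/2$ has a direct meaning. The optimal controller holds its input on a fraction of steps of order $c^{m/2}$. On those steps, $|u-Kx|^2$ is of order $c$. The product is the information gained per step in directions that linear feedback cannot reveal. By (27), a learner that gains more than a constant multiple of this amount pays for it in regret.

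## IV. An Illustrative Example

We apply Theorem 2 to the plant used in [1], with standard Gaussian process noise added:

$$A=\begin{bmatrix}0.9996&0.0099\\-0.0887&0.99\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad Q=I,\qquad R=0.1.$$

Here $\det[B\ AB]=-9.9\times10^{-5}$ and $\det A\approx0.9905$. A sufficiently small closed ball $\Theta$ around this pair therefore satisfies both assumptions, with $m=1$.

Under $u=Kx$, all the plants $\theta^s$ generate the same data, although their optimal gains differ by (30). For $c=0$, every learner has $\limsup\mathcal R_T/\sqrt T>0$ on almost every plant in $\Theta$.

For $0<c\le c_0$, a held input separates the next-state means of $\theta$ and $\theta^s$ by $sB(u_{k-1}-Kx_k)$. The minimax regret has order

$$c^{-3/2}\log\big(1+c^{3/2}\sqrt T\big).$$

Square-root growth ends near $T=c^{-3}$. The greedy learner has regret $O(c^{-3/2}\log T)$ on every plant in $\Theta$, with at most $\log_2(T+1)$ weight changes. We have not evaluated $c_0$ or the constants numerically.

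## V. Conclusion

For the plants considered here, an optimal event-driven controller supplies its own excitation. Given a coarse stabilizing prior, greedy learning has finite total weight movement and, for almost every plant, logarithmic regret against the optimum at the same price. For linear plants and small prices, the minimax regret has order $\Lambda_c(T)$, which describes the whole passage from time-driven to event-driven learning. We leave open whether a computationally efficient model-free method attains this rate, and whether the exceptional set in Theorem 1 is empty.
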